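# On controller order and computational complexity in analytic interpolation with non-classical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stabilization of a single-input-single-output plant with structured uncertainty amounts to an analytic interpolation problem in which the interpolant must avoid a frequency-dependent set. Suppose that this set is semialgebraic, or well approximated by such a set, and connected at each frequency. We show that the best worst-case stability margin in the gap metric is then achieved to within $\varepsilon$ by a controller whose order is polynomial in the algebraic complexity of the data and in $\log(L/\varepsilon)$. Here $L$ bounds the conditioning and the Hölder constants of the plants. The result covers any fixed number of real parameters entering polynomially, and strictly proper rational plants with uncertain gain, phase, and delay. It fails without connectedness. We also show that robust stabilizability is NP-hard to decide even for one real parameter. For a fixed number of parameters, deciding the optimal margin to a precision given in binary is an NP-complete promise problem.

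## I. Introduction

Analytic interpolation is useful in robust control for two reasons. Solvability of a Nevanlinna–Pick problem is decided by one matrix inequality, and a solvable problem has solutions of degree less than the number of interpolation conditions [5]. The first fact makes synthesis tractable, and the second makes the controller implementable. Both carry over to unstructured uncertainty with rational weights [11], [15], to an interval of gains [14], [26], and to a segment of plants [6].

General structured uncertainty leads to a different problem. Ringh, Karlsson, and Lindquist [23], extending their work on time delays [22], treat a path-connected set of stable multiplicative perturbations. They require the complementary sensitivity function to avoid a set $\Lambda(i\omega)$ whose shape changes with frequency. They derive a sufficient condition by inscribing discs in the allowed region, and obtain a controller by rational approximation of a weight. They ask whether good approximation methods exist, and whether solvability admits a necessary and sufficient condition.

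Much is known about existence of solutions when the allowed regions are simply connected [8], [13], [24], [25], but that theory gives no degree bounds. Solutions with boundary values on circles are rational when the data are rational [10]. For rank-one parametric uncertainty there is a convex parametrization of the robust controllers [21], which is infinite-dimensional. For general structured uncertainty, the only order bound known to us comes from polynomial approximation, and it grows like a power of $1/\varepsilon$, where $\varepsilon$ is the accepted loss in margin. As for computation, the standard hardness results use either many uncertain parameters [4] or a restricted controller structure [1], [17]. In the latter case, even writing down a stabilizing controller may take exponentially many bits [1].

This raises two questions. Do the non-classical problems have solutions of low degree? Can their solvability be tested efficiently? For scalar plants with connected, algebraically described uncertainty, we answer the first question affirmatively and, unless $\mathrm P=\mathrm{NP}$, the second negatively.

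More precisely, Theorem 3 gives a controller whose order is polynomial in the size of the problem and in the *number of correct digits* of the optimal gap-metric margin. No convexity or smoothness of the forbidden sets is assumed. Theorem 8 shows that solvability is NP-hard within the setting of [23], with a second-order nominal plant, one real parameter, and no restriction on the controller. Together they place the problem, to finite precision, in NP and show that it is complete there.

The proof of the order bound moves a given solution until its boundary values lie on a real algebraic surface. The new solution can be continued across the boundary by reflection, and the main step is to show that this continuation meets few singularities. We borrow the existence theorem for nonlinear Riemann–Hilbert problems [8], [24], reflection in algebraic curves [7], Newman's approximation of the sign function [19] and its use for Boolean combinations [3], and approximation with poles clustered at singularities, cf. [12].

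Section II states the problem and the assumptions. Section III proves the order bound, and Section IV treats computational complexity. Section V gives lower bounds on the order in an example with uncertain gain, and Section VI concludes. The longer proofs are in the appendix.

## II. Background and problem formulation

### A. Notation

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. The map $z=(s-1)/(s+1)$ identifies the closed right half plane, including $\infty$, with $\bar{\mathbb D}$. Let $A$ be the algebra of functions continuous on $\bar{\mathbb D}$ and analytic in $\mathbb D$. We write $f^*(z)=\overline{f(\bar z)}$ and call $f$ *real* if $f^*=f$. Distances on $\mathbb T$ are arc lengths. The extended plane is viewed as a sphere of diameter one in $\mathbb R^3$, with the chordal distance.

A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The letters $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next.

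### B. Problem formulation

A *plant* $P=p_1/p_2$ is a pair $p\in A^2$ without common zeros in $\bar{\mathbb D}$. A *controller* $K=k_1/k_2$ is a real pair $k\in A^2$. It stabilizes $p$ if $k\cdot p:=k_1p_1+k_2p_2$ has no zeros in $\bar{\mathbb D}$.

Let $\mathcal P$ be a set of plants. If $K$ stabilizes all of them, we call it *robustly stabilizing* and define its margin by

$$
\mu(K):=\inf_{p\in\mathcal P}\ \min_{\zeta\in\mathbb T}\ \frac{|k(\zeta)\cdot p(\zeta)|}{|k(\zeta)|\,|p(\zeta)|}. \tag{1}
$$

Otherwise we set $\mu(K)=0$. This is the worst case of the usual gap-metric, or normalized coprime factor, margin [11], [27]. It equals the least chordal distance between $-1/K(\zeta)$ and the *template*

$$V_\zeta:=\{p_1(\zeta)/p_2(\zeta)\mid p\in\mathcal P\}.$$

Let $\mu_*$ be the supremum of $\mu(K)$ over all controllers, and let $\mu_r$ be the supremum over rational controllers of order (degree) at most $r$. Requiring properness does not change $\mu_r$, since an arbitrarily small perturbation achieves it. A compact $\mathcal P$ is robustly stabilizable if and only if $\mu_*>0$.

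The setting of [23] corresponds to $\mathcal P=\{(\hat p_1\Delta,\hat p_2)\mid\Delta\in\Omega\}$ for a nominal plant $\hat p$. If $k$ is scaled so that $k\cdot\hat p=1$, then $T=k_1\hat p_1$ is the complementary sensitivity function and

$$k\cdot p=1+T(\Delta-1). \tag{2}$$

The forbidden set $\Lambda$ is then a Möbius image of the template. We also allow perturbations of both coprime factors.

### C. Assumptions on the set of plants

Let $D,L\ge2$ and $0<\varepsilon\le1/2$. We make the following assumptions.

**(A1)** Every template $V_\zeta$ is connected, and $p^*\in\mathcal P$ whenever $p\in\mathcal P$.

**(A2)** Every $p\in\mathcal P$ satisfies $1/L\le|p|\le1$ on $\mathbb T$ and $|p(z)-p(z')|\le L|z-z'|^{1/2}$ on $\bar{\mathbb D}$. Moreover, there are real pairs $\hat p\in\mathcal P$ and $\hat k\in A^2$, with rational entries of degree at most $D$, such that $\hat k\cdot\hat p=1$, $|\hat k|\le L$, and $\hat k$ obeys the same Hölder bound.

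**(A3)** There is a semialgebraic subset $V'$ of $\mathbb T$ times the sphere, of complexity at most $D$, such that each fiber $V'_\zeta$ is within Hausdorff distance $\varepsilon/10$ of $V_\zeta$.

The templates may have corners, cusps, self-intersections, and holes.

**Example 1.** Fix $m$, and let $P_t=n(s,t)/d(s,t)$ for $t\in[-1,1]^m$, where $n$ and $d$ are real polynomials of degree at most $\nu$. Suppose that $(n,d)/(s+1)^{\nu_0}$ is a plant for every $t$, where $\nu_0$ is the degree in $s$. After scaling by a constant, (A1)–(A3) hold for every $\varepsilon$, with $D$ polynomial in $\nu$. If the coefficients are integers, then $\log L$ can be taken polynomial in their total bit length and $\nu$. Both claims follow from (F1) below and the standard bounds for Bézout identities.

**Example 2.** Let $\hat p$ be real, rational, and strictly proper, and take the set from the numerical example in [23],

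$$\Omega=\{\kappa e^{-i\theta}e^{-s\tau}\mid \kappa\in[1,\bar\kappa],\ |\theta|\le\varphi,\ \tau\in[0,\bar\tau]\}.$$

The functions $\hat p_1\Delta$ are $O(|1-z|)$ and have derivatives $O(|1-z|^{-1})$, which gives the Hölder bound. For $\omega\ge0$, the template consists of the nominal response multiplied by $\kappa e^{-i\vartheta}$, where $-\varphi\le\vartheta\le\varphi+\min\{\omega\bar\tau,2\pi\}$. Replacing $e^{-i\vartheta}$ by a Taylor polynomial gives (A3) with $D\le(\log(1/\varepsilon))^C$ for small $\varepsilon$.

### D. Known results

We use the following two facts.

**(F1)** [2] Consider first-order formulas over $\mathbb R$ with a fixed number of variables, involving at most $D$ polynomials of degree at most $D$. The complexity and the number of components of the sets they define are polynomially bounded in $D$. For integer coefficients, such sentences are decided in polynomial time, and a positive number defined by such a formula has a logarithm of polynomially bounded size.

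**(F2)** [24], [8, Thm. 1] Let $\gamma_\zeta$, $\zeta\in\mathbb T$, be a smooth family of smooth Jordan curves surrounding $0$, and let $w\in\gamma_1$. Then there is exactly one zero-free $h\in A$ with $h(1)=w$ and $h(\zeta)\in\gamma_\zeta$ for all $\zeta$. It is smooth on $\bar{\mathbb D}$.

## III. Near-optimal controllers of low order

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $\mathcal P$ satisfies (A1)–(A3),*

$$\mu_r\ge\mu_*-\varepsilon\qquad\text{for all }\ r\ge\big(D\log(L/\varepsilon)\big)^C .$$

**Corollary 4.** *For each family in Examples 1 and 2, $\mu_*-\mu_r\le\exp(-r^c)$ for all sufficiently large $r$.*

The corollary follows by solving for $\varepsilon$. The rest of this section proves the theorem. Put

$$\ell:=D\log(L/\varepsilon),\quad \delta:=\varepsilon/10,\quad W:=2L^2/\delta,\quad \eta:=(\delta/L)^{C_0},$$

where the absolute constant $C_0$ is chosen in Section III-C. We may assume that $\mu_*>10\delta$.

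After scaling, the controllers that stabilize $\hat p$ are $k=\hat k+q\hat p^\perp$, where $\hat p^\perp:=(\hat p_2,-\hat p_1)$ and the Youla parameter $q\in A$ is real. We identify $q$ with its controller. Define

$$\beta(\zeta,w):=\inf_{p\in\mathcal P}\frac{|k\cdot p(\zeta)|}{|k|\,|p(\zeta)|},\qquad k=\hat k(\zeta)+w\hat p^\perp(\zeta).$$

The margin of a robustly stabilizing $q$ is then $\min_\zeta\beta(\zeta,q(\zeta))$.

Since $k\cdot\hat p=1$, we have $|k|\ge1$ and $\beta\le L/|k|$. Hence $\beta$ is $1$-Lipschitz in $w$, and $\beta\le\delta$ for $|w|\ge W$. For $|w|\le W$, it is Hölder continuous in $\zeta$ with exponent $1/2$ and constant $CLW$.

The argument principle gives the following *homotopy principle*: if $q$ is robustly stabilizing, and $q|_{\mathbb T}$ can be deformed to $q'|_{\mathbb T}$ through continuous functions with graphs in $\{\beta>0\}$, then $q'\in A$ is robustly stabilizing too.

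Finally, we fix a real polynomial $q_0$ with margin greater than $\mu_*-\delta$. Nothing is assumed about its degree.

### A. Replacing the constraint by one polynomial inequality

**Lemma 5.** *There are a polynomial $\rho$ in $z^{\pm1},w,v$ and a set $E_0\subset\mathbb T$ with the following properties.*

1. *$\rho$ has degree $d\le\ell^C$, its coefficients are bounded by $e^{\ell^C}$, and its part of degree $d$ is $w^d+v^d$.*
2. *For $\zeta\in\mathbb T$, $\rho(\zeta,w,\bar w)$ is real-valued and invariant under $(\zeta,w)\mapsto(\bar\zeta,\bar w)$. For $|w|\le W$, it is positive where $\beta\ge\mu_*-2\delta$ and negative where $\beta\le\mu_*-5\delta$.*
3. *$E_0$ is closed under conjugation, contains $\pm1$, and has at most $\ell^C$ points.*
4. *Let $\mathcal D(z,w)=\prod_i(w-w_i(z))$ be the discriminant of $\rho$ with respect to $v$, divided by its constant leading coefficient. The number of distinct $w_i(\zeta)$ is constant on $\mathbb T\setminus E_0$. If $\operatorname{dist}(\zeta,E_0)\ge\eta$, $|w|\le W$, and $\rho(\zeta,w,\bar w)=0$, then $|\mathcal D(\zeta,w)|\ge e^{-\ell^C}$.*

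*Proof:* See Appendix A. ∎

Let $\operatorname{dist}(\zeta,E_0)\ge\eta$. By part 4, zero is a regular value of $w\mapsto\rho(\zeta,w,\bar w)$ on $|w|\le W$. By part 2, this function is negative on $|w|=W$ and positive on the disc $|w-q_0(\zeta)|\le\delta$. Let $\gamma_\zeta$ be the outer boundary of the component of $\{\rho>0\}$ containing that disc. It is a smooth Jordan curve, and it depends smoothly on $\zeta$ by Ehresmann's fibration theorem.

### B. A solution that can be continued across the boundary

The next lemma is the only place where connectedness is used.

**Lemma 6.** *There is a real $f\in A$, smooth on $\bar{\mathbb D}$ and with margin at least $\mu_*-5\delta$, such that $|f|\le W$ and $|f-q_0|\ge\delta$ on $\bar{\mathbb D}$, and $f(\zeta)\in\gamma_\zeta$ whenever $\operatorname{dist}(\zeta,E_0)\ge2\eta$.*

*Proof:* The set $\{w\mid\beta(\zeta,w)\le\mu_*-5\delta\}\cup\{\infty\}$ is a Möbius image of a closed chordal neighborhood of $V_\zeta$, so it is connected. It does not meet $\gamma_\zeta$. Hence $\beta>\mu_*-5\delta$ on and inside $\gamma_\zeta$.

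Over each arc on which $\operatorname{dist}(\zeta,E_0)\ge\eta$, the annuli between the circle $|w-q_0(\zeta)|=\delta$ and $\gamma_\zeta$ form a trivial smooth bundle. Using a trivialization and a cutoff function, we obtain a smooth family of Jordan curves $\tilde\gamma_\zeta$, $\zeta\in\mathbb T$. It equals $\gamma_\zeta$ at distance at least $2\eta$ from $E_0$, equals the circle at distance at most $\eta$, and lies between the two otherwise. We do this on the upper half of $\mathbb T$ and extend by conjugation.

Apply (F2) to the curves $\tilde\gamma_\zeta-q_0(\zeta)$ with $h(1)=\delta$, and put $f=q_0+h$. Uniqueness shows that $h$ is real. The maximum and minimum principles give $|f|\le W$ and $|h|\ge\delta$. The closed Jordan domains bounded by $\tilde\gamma_\zeta$ form a disc bundle, so its sections $f$ and $q_0$ are homotopic. The homotopy principle completes the proof. ∎

Away from $E_0$, the function $\overline{f(\zeta)}$ is a root of $\rho(\zeta,f(\zeta),\cdot)$. This root can be continued into the disc until it meets a zero of $\mathcal D(z,f(z))$. Counting those zeros gives the key estimate.

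**Lemma 7.** *There is a set $E$, with $E_0\subset E\subset\mathbb T$ and $|E|\le\ell^C$, with the following property. If $\varrho(\zeta):=\operatorname{dist}(\zeta,E)$, then $f$ continues analytically to*

$$\mathbb D\cup\{\zeta e^y\mid \zeta\in\mathbb T,\ \varrho(\zeta)>4\eta,\ 0\le y<\varrho(\zeta)/8\}$$

*and is bounded there by $e^{\ell^C}$.*

*Proof:* See Appendix B. ∎

### C. Rational approximation

*Proof of Theorem 3:* We first show that a small dilation of $f$ costs little margin. Let $k=\hat k+f\hat p^\perp$ and $\mu=\mu_*-5\delta$. For $p\in\mathcal P$, the function $k/(k\cdot p)$ is analytic, and on $\mathbb T$ its norm is at most $1/(\mu|p|)$. The function $1/|p|$ has Hölder constant at most $L^3$ on $\mathbb T$. For $z=t\zeta$ with $e^{-\eta}\le t\le1$, the Poisson formula therefore gives

$$\frac{|k(z)|}{|k(z)\cdot p(z)|}\le\frac1\mu\Big(\frac1{|p(\zeta)|}+CL^3\sqrt\eta\Big).$$

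Using (A2) to replace $p(z)$, $\hat p(z)$, and $\hat k(z)$ by their values at $\zeta$, we get

$$\beta(\zeta,f(t\zeta))\ge\mu-C(L^3+LW)\sqrt\eta\ge\mu_*-6\delta,$$

provided that $C_0$ is large enough. By the homotopy principle, $f(e^{-\eta}z)$ has margin at least $\mu_*-6\delta$.

Next we approximate $f$ on the disc $B=\{|z|\le e^{-\eta}\}$. The contour

$$\zeta\mapsto\zeta\exp\big(\varrho(\zeta)/16-\eta/2\big),\qquad\zeta\in\mathbb T,$$

lies in the domain of Lemma 7, and its distance to $B$ is at least $c(\varrho(\zeta)+\eta)$. It can thus be split into $C|E|\log(1/\eta)\le\ell^C$ arcs, each of length at most half its distance to $B$. Choose a point $t_j$ on the $j$th arc. In Cauchy's formula, expand the kernel on that arc as

$$\frac1{t-z}=\sum_{l\ge0}\frac{(t_j-t)^l}{(t_j-z)^{l+1}} .$$

Keeping $l_0$ terms causes an error of at most $e^{\ell^C}2^{-l_0}$ on $B$. Hence a rational function $q$ of degree at most $\ell^C$ approximates $f(e^{-\eta}z)$ on $\bar{\mathbb D}$ to within $\delta$. So does the real function $(q+q^*)/2$. The latter has margin at least $\mu_*-7\delta$, and its controller has order at most $\ell^C$. ∎

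**Remark 1.** The poles of $q$ are bounded and lie at distance at least $c\eta$ from $\bar{\mathbb D}$, and its partial fraction coefficients are bounded by $e^{\ell^C}$. Rounding them to $\ell^C$ bits therefore costs at most another $\delta$ in margin. Thus the bound also applies to the bit length of the Youla parameter.

## IV. The complexity of deciding solvability

Fix $m\ge1$ and consider the following promise problem. The input is a family as in Example 1, with all its integer coefficients listed in binary, and rational numbers $0\le\mu'<\mu''\le1$. The task is to distinguish $\mu_*\ge\mu''$ from $\mu_*\le\mu'$. No bound is imposed on the order of the controller.

**Theorem 8.** *For each fixed $m\ge1$, this promise problem is NP-complete. It is NP-hard even for $m=1$, $\mu'=0$, and plants of the form*

$$P_t(s)=\frac{s+1}{(s-1)^2+\omega_0^2}\,\Delta_t(s),\qquad t\in[-1,1], \tag{3}$$

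*where $\Delta_t$ is real, rational, stable, and nonzero at $1\pm i\omega_0$, has degree at most $40$ in $t$, and satisfies $\Delta_0=1$. In particular, it is NP-hard to decide whether (3) can be robustly stabilized.*

*Proof:* Suppose that $\mu_*\ge\mu''$, and take $\varepsilon=(\mu''-\mu')/2$. By Example 1, Theorem 3, and Remark 1, some controller of polynomial order and bit length has margin greater than $\mu'$. For a given rational controller, this property is a first-order sentence in a bounded number of variables. By (F1) it can be verified in polynomial time, and no such controller exists if $\mu_*\le\mu'$. Hardness is proved in Appendix C. ∎

**Remark 2.** The families (3) satisfy the assumptions of [23]. Unless $\mathrm P=\mathrm{NP}$, a necessary and sufficient condition for the problem posed there cannot be checkable in polynomial time. The difficulty lies in synthesis, since a proposed controller is easy to check. The reduction uses exponentially small margins, so it does not exclude algorithms whose running time is polynomial in $L/\varepsilon$.

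## V. Example: controller order under uncertain gain

Consider the all-pass plant with uncertain gain

$$P_\kappa(z)=\kappa\,\frac{z(1-az)}{z-a},\qquad\kappa\in\Omega. \tag{4}$$

The next result shows that the exponent in Theorem 3 cannot be less than $2$, and that connectedness cannot be dropped.

**Theorem 9.** *In each of the following cases there is an $a\in(0,1)$ such that the stated bound holds for (4) and all $r\ge2$.*

1. *If $\Omega=[1/2,2]$, then $\mu_*-\mu_r\ge e^{-C\sqrt r}$.*
2. *If $\Omega=\{1/2,1,2\}$, then $\mu_*-\mu_r\ge r^{-C}$.*

*Proof:* For $\mu$ near $\mu_0:=1/10$, let $U_\mu$ be the set of points at chordal distance greater than $\mu$ from $-\Omega$. Since $|P_1|=1$ on $\mathbb T$, the maximum principle shows that $\mu(K)\ge\mu$ if and only if the loop gain $G=P_1K$ maps $\mathbb D$ into $U_\mu$ with $G(0)=0$ and $G(a)=\infty$.

Let $\pi_\mu:\mathbb D\to U_\mu$ be the universal covering with $\pi_\mu(0)=0$ and $\pi_\mu'(0)>0$. It is real. Let $a(\mu)$ be the positive preimage of $\infty$. No preimage of $\infty$ has smaller modulus. Indeed, conjugation folds any path from $0$ to $\infty$ into a path of the same hyperbolic length in the upper half of $U_\mu$, and the latter path is homotopic to the positive axis.

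Set $a=a(\mu_0)$. The Schwarz lemma gives $\mu_*\le\mu_0$. The loop gains $\pi_\mu(a(\mu)z/a)$, $\mu<\mu_0$, then show that $\mu_*=\mu_0$.

Now let $K$ have order at most $r$ and margin at least $\mu=\mu_0-\varepsilon$, with $\varepsilon$ small. Stretching along the normals near the boundary gives a $(1+C\varepsilon)$-quasiconformal map of $U_\mu$ onto $U_{\mu_0}$ that fixes $0$ and $\infty$. By the quasiconformal Schwarz lemma [16], $a(\mu)\ge a-C\varepsilon$. Write $G=\pi_\mu\circ v$ with $v(0)=0$. Then $|v(a)|\ge a-C\varepsilon$, and the Schwarz–Pick lemma for $v(z)/z$ gives

$$|v'(0)-v(a)/a|\le C\varepsilon,\qquad|v'(0)|\ge1-C\varepsilon. \tag{5}$$

Note that $G$ has degree at most $r+2$.

*Case 1.* Here $\pi_\mu$ is injective, so $v(a)=a(\mu)$. By (5), $\|v-z\|_{L^2}^2\le2-2\operatorname{Re}v'(0)\le C\varepsilon$.

Rotate the sphere so that $U_\mu$ is bounded. Its boundary consists of four circular arcs joined with continuous tangent. By the Kellogg–Warschawski theorem [20], $\pi_\mu$ is bi-Lipschitz, uniformly in $\mu$. Let $H(w)=0$ be the equation of one of the two circles at a junction, and let $x$ be a real Möbius coordinate on $\mathbb T$ vanishing at the preimage of the junction. With a suitable orientation, $H\circ\pi_\mu=0$ on $[-c,0]$ and $|H\circ\pi_\mu|\ge cx^2$ on $[0,c]$.

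The function $\Psi=H\circ G$ is rational in $x$, of degree at most $2(r+2)$. It differs from $H\circ\pi_\mu$ by at most $\varepsilon^{1/3}$ outside a set of measure $C\varepsilon^{1/3}$. Hence $\log|\Psi(x)/\Psi(-x)|\ge c\log(1/\varepsilon)$ on a subset of $[\varepsilon^{1/10},c]$ whose measure $dx/x$ is at least $c\log(1/\varepsilon)$. As in [19], we now use that

$$\int_0^\infty\Big|\log\Big|\frac{x-b}{x+b}\Big|\Big|\,\frac{dx}x\le\frac{\pi^2}2\qquad\text{for all }b\in\mathbb C .$$

Summing over the zeros and poles of $\Psi$ gives $\log^2(1/\varepsilon)\le Cr$.

*Case 2.* The fundamental group of $U_\mu$ is free on two loops of bounded hyperbolic length. Thus at least $2^j$ points of $\pi_\mu^{-1}(0)$ lie within hyperbolic distance $Cj$ of the origin. Since $G$ has at most $r+2$ zeros, $v$ omits a point $b$ with $t:=\log(1/|b|)\ge r^{-C}$. The Schwarz lemma for $\mathbb D\setminus\{b\}$ gives $|v'(0)|\le t/\sinh t$. Comparison with (5) yields $\varepsilon\ge r^{-C}$. ∎

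## VI. Conclusions and future directions

For scalar plants satisfying (A1)–(A3), the low-degree property of Nevanlinna–Pick interpolation survives non-classical constraints, at a cost polynomial in the number of digits of accuracy. An efficient exact solvability test does not survive, unless $\mathrm P=\mathrm{NP}$.

We have not optimized the exponent in Theorem 3, and it is open whether the rate $e^{-c\sqrt r}$ holds for every family in Example 1. Our proof starts from a near-optimal controller and is not a synthesis algorithm. In the hard instances the templates separate the plane, which forces discrete choices. It would be interesting to know whether excluding such choices permits synthesis in time polynomial in $\log(1/\varepsilon)$.

## Appendix

### A. Proof of Lemma 5

**Lemma 10.** *Let $S\subset\mathbb R^4$ have complexity at most $D\ge2$, let $0<\alpha\le1/2$, and put $l=D\log(2/\alpha)$. There is a real polynomial of degree at most $l^C$, with coefficients bounded by $e^{l^C}$, that on the ball $|x|\le1/\alpha$ is at least $1$ where $x\in S$ and at most $-1$ where $\operatorname{dist}(x,S)\ge2\alpha$.*

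*Proof:* By (F1), the open $\alpha$-neighborhood $S'$ of $S$ is described by nonzero polynomials $Q_1,\dots,Q_m$, whose number and degrees are at most $D^C$. Scale each to have maximum modulus $1$ on $|x|\le2/\alpha$, and let $\Pi$ be their product. By Mahler's inequality for products [18], the maximum of $|\Pi|$ on this ball is at least $e^{-D^C}$.

Let $\mathcal G$ be the uniform grid in $[-\alpha/4,\alpha/4]^4$ with $\deg\Pi+2$ points in each direction. Lagrange interpolation gives

$$\max_{y\in\mathcal G}|\Pi(x+y)|\ge\tau:=e^{-l^C}\qquad\text{for }|x|\le1/\alpha .$$

Put $\tau'=\tau/(2\sqrt{|\mathcal G|})$. Following [19], set

$$\phi(t)=\prod_{j=0}^J(t+2^{-j})^{2m},\qquad\psi(t)=\frac{\phi(t)-\phi(-t)}{\phi(t)+\phi(-t)},$$

where $J=\lceil\log_2(1/\tau')\rceil$. Then $|\psi|\le1$ on $\mathbb R$. For $\tau'\le t\le1$, we have $\phi(-t)/\phi(t)\le9^{-m}$. Hence $|\psi(t)-\operatorname{sign}t|\le1/(2m)$ for $\tau'\le|t|\le1$.

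Where $\Pi\ne0$, membership in $S'$ is decided by a function $\Phi:\{\pm1\}^m\to\{\pm1\}$ of the signs of the $Q_j$, with value $1$ on $S'$. Extend $\Phi$ to be affine in each variable. On $[-1,1]^m$, it and its partial derivatives are bounded by $1$. Consider

$$\sum_{y\in\mathcal G}\Pi(x+y)^2\,\Phi\big(\psi(Q_1(x+y)),\dots,\psi(Q_m(x+y))\big). \tag{6}$$

If $x\in S$, then every $x+y$ lies in $S'$. Each term with $|\Pi(x+y)|\ge\tau'$ is at least $\Pi(x+y)^2/2$, and the other terms have total modulus at most $\tau^2/4$. Thus (6) is at least $\tau^2/4$. In the same way, it is at most $-\tau^2/4$ if $\operatorname{dist}(x,S)\ge2\alpha$.

Each of the $m|\mathcal G|$ denominators is at least $\phi(0)\ge e^{-l^C}$. Multiplying (6) by their product and by a constant gives the polynomial. ∎

To prove Lemma 5, define $\beta'$ like $\beta$, but with $V'$ in place of the templates. Then $|\beta'-\beta|\le\delta$. The set $S=\{\zeta\in\mathbb T,\ |w|\le W,\ \beta'\ge\mu_*-3\delta\}$ has complexity at most $D^C$, and

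$$\{\beta\ge\mu_*-2\delta\}\subset S\subset\{\beta\ge\mu_*-4\delta\}.$$

By the continuity estimates for $\beta$, its distance to $\{|w|\le W,\ \beta\le\mu_*-5\delta\}$ is at least $(\delta/L)^C$.

Apply Lemma 10, and average the resulting polynomial with its image under $(\zeta,w)\mapsto(\bar\zeta,\bar w)$, which leaves $\beta$ invariant. Write the average as $\rho_0(\zeta,w,\bar w)$, where $\rho_0$ is a polynomial in $z^{\pm1},w,v$. With $d=\deg\rho_0+2$, put

$$\rho:=w^d+v^d-1+\lambda\rho_0 .$$

Parts 1 and 2 hold for every $\lambda\in[3W^d,6W^d]$.

By weighted homogeneity, the discriminant of $\rho$ with respect to $v$ has degree $d(d-1)$ in $w$, and its leading coefficient is the discriminant of $v^d+1$. Let $v_j(z)$ be the roots of the corresponding discriminant with respect to $w$. Since $\rho(\zeta,w,\bar w)$ is real-valued, we may number them so that $v_j(\zeta)=\overline{w_j(\zeta)}$ for $\zeta\in\mathbb T$. Define

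$$R(\lambda,z):=\prod_{i,j}\rho\big(z,w_i(z),v_j(z)\big).$$

This is an iterated resultant, and hence a polynomial in $\lambda$ and $z^{\pm1}$ of degree at most $N=d^C$.

For $\lambda=0$ we have $w_i^d=v_j^d=1$, so $R(0,z)=1$. By Chebyshev's bound on the growth of polynomials, some $\lambda\in[3W^d,6W^d]$ has $|R(\lambda,1)|\ge6^{-N}$. Fix this $\lambda$.

Let $E_0$ consist of the following points and their conjugates: $\pm1$; the points $b/|b|$, where $b\ne0$ is a zero of $R(\lambda,\cdot)$; and the points of $\mathbb T$ where the number of distinct $w_i$ is not maximal. The last are zeros of a nonzero subresultant, so $|E_0|\le d^C$.

If $\operatorname{dist}(\zeta,E_0)\ge\eta$, then each zero $b$ satisfies $|\zeta-b|\ge\eta/\pi$, and thus $|\zeta-b|/|1-b|\ge\eta/10$. It follows that

$$|R(\lambda,\zeta)|\ge6^{-N}(\eta/10)^{2N}\ge e^{-\ell^C}.$$

The roots $w_i(\zeta)$, and hence all factors of $R$, are bounded by $e^{\ell^C}$. Therefore $|\rho(\zeta,w_i,\bar w_i)|\ge e^{-\ell^C}$ for every $i$. The gradient of $\rho$ is bounded by $e^{\ell^C}$ on a disc containing these roots and $\{|w|\le W\}$. Thus every $w$ with $|w|\le W$ and $\rho(\zeta,w,\bar w)=0$ has $|w-w_i|\ge e^{-\ell^C}$. Multiplying over $i$ proves part 4. ∎

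### B. Proof of Lemma 7

We need a local bound on zeros, of the same type as Carleman's formula.

**Lemma 11.** *Let $F$ be analytic in the upper half plane and smooth up to $\mathbb R$, with $|F|\le1$. Suppose that $F$ has a continuous logarithm of modulus at most $M$ on $[-2,2]$. Then $F$ has at most $CM$ zeros in $\{|\xi|\le1,\ \operatorname{Im}\xi>0\}$.*

*Proof:* For $\xi=x+iy$ with $y\ge0$, let

$$\chi(\xi)=\max\Big\{\operatorname{Re}\frac1{1-i\xi}-\frac14,\,0\Big\}^3 .$$

This function is $C^2$ and subharmonic, and it is positive exactly where $|\xi-i|<2$. In particular, its support meets $\mathbb R$ inside $(-2,2)$, and it is bounded below on the half disc in the statement.

Let $u=\log|F|\le0$, and let $\theta=\arg F$ on $[-2,2]$. The product of $u$ and the Laplacian of $\chi$ is nonpositive. Green's formula and the relation $u_y=-\theta_x$ therefore give

$$2\pi\sum_{F(b)=0}\chi(b)\le\int_{-2}^2(u\chi_y-\chi u_y)\,dx=\int_{-2}^2(u\chi_y-\theta\chi_x)\,dx\le CM .$$

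This proves the lemma. ∎

Fix $\zeta_0$ with $t:=\operatorname{dist}(\zeta_0,E_0)\ge4\eta$, and let $J$ be the arc of points within distance $t/2$ of $\zeta_0$. On $J$, we have $f(\zeta)\in\gamma_\zeta$. The distinct roots $w_i(\zeta)$ are continuous on $J$, and they meet neither each other nor $\gamma_\zeta$. Let $m$ be the number of roots inside $\gamma_\zeta$, counted with multiplicity. Choose $N\le d^C$ so that $z^N\mathcal D$ is a polynomial, and put

$$F(z):=\frac{z^N\mathcal D(z,f(z))}{(f(z)-q_0(z))^m}.$$

By Lemmas 5 and 6, $F$ belongs to $A$, $|F|\le e^{\ell^C}$ on $\bar{\mathbb D}$, and $|F|\ge e^{-\ell^C}$ on $J$. On $J$ we have

$$F=\zeta^N\prod_{w_i\text{ inside}}\frac{f-w_i}{f-q_0}\ \prod_{w_i\text{ outside}}(f-w_i). \tag{7}$$

We claim that the argument of each factor oscillates by at most $d^C$ on $J$, however often $f$ travels around $\gamma_\zeta$.

Consider first a root inside. A line meets $\gamma_\zeta$ in at most $d$ points, because $\rho<0$ on $|w|=W$ prevents $\rho$ from vanishing on the whole line. Hence the total variation of $\arg(w-b)$ along $\gamma_\zeta$ is at most $\pi d$ for every $b\notin\gamma_\zeta$. On and outside $\gamma_\zeta$, take the branch of $\arg[(w-w_i)/(w-q_0)]$ that vanishes at infinity. It is continuous in $(\zeta,w)$. At a rightmost point of $\gamma_\zeta$ its modulus is less than $\pi$, as is seen by following the horizontal ray to infinity. It is therefore bounded by $\pi(2d+1)$ on $\gamma_\zeta$.

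For a root outside, $\arg(w-w_i(\zeta))$ has a continuous branch on the cylinder $\{\zeta\in J,\ w\in\gamma_\zeta\}$. If this branch oscillates by more than $2\pi n$, then the part of the cylinder where $w-w_i$ is real and positive has at least $n$ components. These give distinct components of

$$\{(\zeta,w,w')\mid\zeta\in J,\ |w|\le W,\ \rho(\zeta,w,\bar w)=\mathcal D(\zeta,w')=0,\ w-w'\in(0,\infty)\},$$

since the curves of $\{\rho=0\}$ are disjoint and so are the graphs of the distinct roots. By (F1), $n\le d^C$. This proves the claim.

Divide $F$ by a suitable constant and apply Lemma 11 in the coordinate $z=\zeta_0e^{it\xi/4}$. It shows that $\mathcal D(z,f(z))$ has at most $\ell^C$ zeros in the half disc $|\xi|\le1$.

The set $\{\operatorname{dist}(\zeta,E_0)\ge4\eta\}$ can be covered by $C|E_0|\log(1/\eta)$ of the arcs $-1/4\le\xi\le1/4$. Let $E$ consist of $E_0$ and the radial projections of all zeros in the corresponding half discs. Then $|E|\le\ell^C$.

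Finally, let $\varrho(\zeta)>4\eta$. The set

$$B_\zeta=\{\zeta e^{i\xi}\mid|\xi|<\varrho(\zeta)/8,\ \operatorname{Im}\xi\ge0\}$$

lies in one of these half discs. By the definition of $E$, it contains no zero of $\mathcal D(z,f(z))$. The $d$ roots of $\rho(z,f(z),\cdot)$ are therefore distinct continuous functions on $B_\zeta$, analytic in its interior. They are bounded by $e^{\ell^C}$, since $\rho$ is monic in $v$, $|f|\le W$, and $|z|\ge1/2$.

One of these roots, say $g$, equals $\bar f$ on $B_\zeta\cap\mathbb T$. Then $\overline{g(1/\bar z)}$ continues $f$ to the reflection of $B_\zeta$ in $\mathbb T$. These continuations agree on overlaps and cover the stated domain. ∎

### C. Proof of hardness in Theorem 8

The symbols in this proof are independent of those in Section III. We reduce from Subset Sum [9]: given positive integers $a_1,\dots,a_N$ and $a_*\le\sum a_j$, decide whether some subset has sum $a_*$. Set $a_j=0$ for the other indices $0\le j<2N$, and put

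$$\sigma=\frac1{100\sum a_j},\qquad\tau=\frac{\sigma a_*}{4N},\qquad\zeta_j=e^{i\pi j/N}.$$

We use rational numbers $\sigma/N\gg\epsilon\gg\eta\gg1/\varrho\gg1/\omega_0$, each a sufficiently high fixed power of the one before. All of them have polynomial bit length.

*1) An inequality for trigonometric polynomials.* A real-valued trigonometric polynomial $x=\sum_{|k|\le N}x_k\zeta^k$ satisfies

$$\sum_{j=0}^{2N-1}(-1)^jx(\zeta_j)=4N\operatorname{Re}x_{-N}. \tag{8}$$

Any real values at the nodes $\zeta_j$ have a unique such interpolant with $x_{-N}$ real, and it is bounded by the sum of their moduli. Let $Y$ interpolate the values $(-1)^j\sigma a_j$. Round its coefficients to Gaussian rationals, keeping it real-valued, with total error at most $\eta$. Define

$$Q(\zeta,\xi):=(\operatorname{Im}\zeta^N)^2+\epsilon^2-\xi^2(\xi-Y(\zeta))^2 .$$

At a node, the inequality $Q\ge0$ forces $\xi$ to be close to $0$ or to $Y(\zeta_j)$.

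*2) A curve that enforces the inequality.* Expand

$$\sin\theta\;Q(\zeta,2\cos\theta)=\sum_{k=1}^5q_k(\zeta)\sin k\theta .$$

The $q_k$ are real-valued trigonometric polynomials of degree at most $2N$, bounded by $C$. For $|u|=1$, define the polynomial

$$F_u(z):=u+z^{2N}u^{-1}-\eta\sum_{k=1}^5q_k(z)z^{(k+1)N}u^{-k}.$$

For $\zeta\in\mathbb T$ and $u=\zeta^Ne^{i\theta}$, we have

$$\operatorname{Re}\big(\zeta^{-N}F_u\big)=2\cos\theta+O(\eta),\qquad\operatorname{Im}\big(\zeta^{-N}F_u\big)=\eta\sin\theta\;Q(\zeta,2\cos\theta), \tag{9}$$

where the error bound also holds for two derivatives in $\theta$.

Suppose that $x$ is as in (8), with $|x|\le1$ and $Q(\zeta,x(\zeta))\ge\epsilon^2/2$ on $\mathbb T$. We claim that

$$|F_u(z)-z^Nx(z)|\ge\eta^2\qquad\text{for }|z|\le1,\ |u|=1. \tag{10}$$

On $\mathbb T$, either the real part of $\zeta^{-N}F_u-x$ has modulus at least $\eta$, or $2\cos\theta=x+O(\eta)$. In the latter case, the imaginary part has modulus at least $c\eta\epsilon^2\ge\eta^2$. The same holds while we deform $Q$ linearly to $1$, and then $x$ to $0$. The deformation ends at $u+(1-\eta)z^{2N}/u$, which has no zeros in $\bar{\mathbb D}$. The argument principle and the minimum principle give (10).

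Taking $x=0$ shows that $\eta^2\le|F_u|\le3$ on $\bar{\mathbb D}$. Since $F_u(0)=u+O(\eta)$, the loop $u\mapsto F_u(z)$ winds once around $0$ for every $z\in\bar{\mathbb D}$.

*3) The plants.* To obtain real coefficients, we shift the construction to the frequency $\omega_0$ and add its mirror image. Write $\phi^\sharp(s):=\phi(s-i\omega_0)$, and set

$$\phi_u(s)=\frac1{(s+1)F_u(z)},\qquad b_u=\phi_u^\sharp+(\phi_u^\sharp)^*,\qquad\kappa=\frac{2\tau}{1-\tau}.$$

Define

$$\Delta_t:=1+\kappa(b_1-b_u),\qquad u=\Big(\frac{1+it}{1-it}\Big)^2 .$$

As $t$ runs through $[-1,1]$, $u$ runs through all of $\mathbb T$. The functions $\Delta_t$ are real and stable, and $\Delta_0=1$. They have degree at most $40$ in $t$, since $(1+t^2)^{10}F_u$ is a polynomial of degree at most $20$. At the unstable pole $s_0=1+i\omega_0$, we have $|b_u(s_0)|\le1$, so $\Delta_t(s_0)\ne0$. Clearing denominators puts (3) in the form of Example 1, in polynomial time. For later use, note that $b_1(s_0)=1/2+O(\eta)$, and hence

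$$\tau':=\frac{\kappa}{2(1+\kappa b_1(s_0))}=\tau+O(\eta). \tag{11}$$

*4) A subset gives a controller.* Suppose that $\sum_{j\in I}a_j=a_*$. Let $x$ interpolate $(-1)^j\sigma a_j$ for $j\in I$ and $0$ otherwise. Then $|x|\le1/100$, $x(1)=0$, and $x_{-N}=\tau$ by (8).

Before $Y$ is rounded, $x(x-Y)$ vanishes at all nodes. By Bernstein's inequality, its derivative is at most $4\cdot10^{-4}N$. Hence $|x(x-Y)|\le|\operatorname{Im}\zeta^N|$.

Add $2\operatorname{Re}[(\tau'-\tau)(\zeta^{-N}-1)]$ to $x$, so that $x_{-N}=\tau'$ and still $x(1)=0$. This change and the rounding are $O(\eta)$. Thus $Q(\zeta,x(\zeta))\ge\epsilon^2/2$, and (10) applies.

The function $g(s)=(s+1)z^Nx(z)$ is stable and bounded by $CN$, because $x(1)=0$. Put

$$h(s)=\frac{s-\bar s_0}{s_0-\bar s_0}\Big(\frac{s_0+\omega_0}{s+\omega_0}\Big)^2,\qquad G=g^\sharp h+(g^\sharp h)^* .$$

Then $h(s_0)=1$, $h^*(s_0)=0$, and $|h'|\le C/\omega_0$ in the right half plane. Consequently, $G$ is real and strictly proper, $G(s_0)=2\tau'$, and $|G-g^\sharp|\le CN|s-s_0|/\omega_0$.

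Let $e_u=(\phi_ug)^\sharp$. Since $|\phi_u(s)|\le\eta^{-2}/|s+1|$, we get, uniformly in the closed right half plane,

$$1-b_uG=(1-e_u)(1-e_u^*)+O(N^2\eta^{-4}/\omega_0).$$

By (10), $|1-e_u|\ge\eta^2/3$, and therefore $|1-b_uG|\ge\eta^4/10$. Hence

$$T:=\frac{G}{\kappa(1-b_1G)}$$

is real, stable, and strictly proper. By (11) it satisfies $T(s_0)=1$, so it is the complementary sensitivity function of a controller for the nominal plant. Moreover,

$$1+T(\Delta_t-1)=\frac{1-b_uG}{1-b_1G}$$

has no zeros. By (2), the controller is robustly stabilizing. The estimates above bound the numerator of (1) from below by $\omega_0^{-C}$ and the denominator from above by $\omega_0^C$. Thus $\mu_*\ge\omega_0^{-C}=:\mu''$.

*5) A controller gives a subset.* Suppose that some controller stabilizes all plants (3). Then $T\in A$, $T(s_0)=1$, and $1+\kappa T(b_1-b_u)$ never vanishes. As a function of $u$, the latter has winding number zero at $s=\infty$, and hence at every $s$.

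Write $s=i\omega_0+s'$, and restrict $s'$ to the half disc $|s'|\le\varrho$, $\operatorname{Re}s'\ge0$. Now let $z=(s'-1)/(s'+1)$. The function

$$\tilde F_u:=\frac1{(s'+1)b_u(s)}$$

differs from $F_u(z)$ by $O(\varrho\eta^{-6}/\omega_0)\le\eta^3$, together with two derivatives in $\arg u$. It therefore winds once around $0$. So does its product with $1+\kappa T(b_1-b_u)$, which is

$$(1+\kappa Tb_1)\tilde F_u-\frac{\kappa T}{s'+1}.$$

It follows that $1+\kappa Tb_1\ne0$, and that the loop $\tilde F_u$ winds once around

$$f:=\frac{\kappa T}{(s'+1)(1+\kappa Tb_1)} .$$

Thus $f$ is analytic, $|f|\le3$, and $f=\tau'$ at $z=0$.

For imaginary $s'$, write $z=\zeta$ and $x=\zeta^{-N}f$. We claim that

$$|\operatorname{Im}x|\le C\eta,\qquad Q(\zeta,\operatorname{Re}x)\ge-C\eta. \tag{12}$$

By (9), the real part of $\zeta^{-N}\tilde F_u$ has exactly two critical points, near $\theta=0$ and $\theta=\pi$. The loop is thus the union of two graphs over an interval. Winding number one means that $x$ lies below the graph traversed leftward and above the graph traversed rightward. This gives the first bound.

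Since $Q(\zeta,\pm2)<-1$, the imaginary part is decreasing on a fixed neighborhood of $\theta=0$ and increasing on one of $\theta=\pi$. Near the ends of the interval, the two graphs are therefore in the opposite order, so $x$ does not lie there. Elsewhere $|\sin\theta|\ge c$, and the required order and (9) give the second bound.

The map $s'\mapsto s'/(1-s'^2/\varrho^2)$ takes the half disc conformally onto the half plane and moves points by at most $1/\varrho$ in the chordal distance. Composing $f$ with its inverse, we may assume that $f\in A$, $|f|\le3$, $f(0)=\tau+O(\eta)$, and that (12) holds outside an arc of length $C/\varrho$. In particular, $\|\operatorname{Im}x\|_{L^2}\le C\eta$.

The Fourier coefficients of $x$ with index less than $-N$ vanish. Hence $\operatorname{Re}x$ is within $C\eta$ in $L^2$ of its Fourier sum $y$ of degree $N$, and $y_{-N}=\tau+O(\eta)$.

Within distance $\epsilon$ of each node, there is then a point where (12) holds and $|\operatorname{Re}x-y|\le\epsilon$. At this point, $|\operatorname{Re}x\,(\operatorname{Re}x-Y)|\le CN\epsilon$. Since $y$ and $Y$ have derivatives bounded by $CN^2$, the value $y(\zeta_j)$ is within $CN^2\sqrt\epsilon$ of $0$ or of $(-1)^j\sigma a_j$. Let $I$ be the set of indices for which the second alternative holds. By (8),

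$$\sigma\Big|\sum_{j\in I}a_j-a_*\Big|\le CN^3\sqrt\epsilon<\sigma ,$$

so $\sum_{j\in I}a_j=a_*$.

Thus $\mu_*\ge\mu''$ if the Subset Sum instance has a solution, and otherwise no controller is robustly stabilizing. ∎
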